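# Distributed Adversarial Training Without Concavity: Tilted Attacks and the $T^{-2/3}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) protects deep networks against input perturbations by solving a min-max problem, and distributed adversarial training (DAT) spreads its cost over many machines. The convergence theorem for DAT assumes a strongly concave attack objective, and its sampling and quantization errors do not vanish with the number of rounds $T$. Without concavity, the best known rate free of the model dimension is $O(T^{-1/2})$, even with exact attacks and full batches. We propose *tilted DAT (T-DAT)*, which adds a random linear term to each attack objective and accelerates the model update. With $M$ workers, batch size $B$, gradient variance $\sigma^2$, quantization variance $\omega$ and $\varepsilon$-optimal attacks, its squared stationarity error is
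$$O\big(T^{-2/3}+\sigma/\sqrt{MBT}+\sqrt{\omega/(MT)}+(\varepsilon/T)^{1/3}+\varepsilon\big).$$
No concavity is assumed. We prove that the terms $T^{-2/3}$ and $(\varepsilon/T)^{1/3}$ are optimal among methods using tilted attacks, up to a logarithm and a factor depending on the input dimension. We also prove that no method using ordinary attacks can beat $T^{-1/2}$.

## 1 Introduction

Small changes to an input can alter the prediction of a deep network. The standard defense, AT [Madry et al., 2018], minimizes the loss at worst-case perturbations of the data. Since every example must be attacked before it is used, AT is expensive.

Zhang et al. [2022] proposed DAT to scale it with large batches and quantized gradients. For a smooth robust loss $\Psi$ and a strongly concave inner problem, their Theorem 1 states
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Psi(\theta_t)\|^2=O\Big(\frac1{\sqrt T}+\frac{\sigma}{\sqrt{MB}}+\omega+\varepsilon\Big),\qquad \omega=\min\Big\{\frac d{4^b},\frac{\sqrt d}{2^b}\Big\},\tag{1}$$
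where $d$ is the number of parameters and $b$ is the number of quantization bits.

**Motivation and challenges.** *First*, the loss of a network is generally not concave in its input. Distant perturbations can tie for the maximum, and then $\Psi$ is nonsmooth. *Second*, nonsmoothness removes the usual benefit of large batches. Gradient descent with a maximization oracle has rate $O(T^{-1/2}+\varepsilon)$ [Jin et al., 2020]. For black-box weakly convex functions, $T^{-1/2}$ is optimal even with polynomially many parallel queries [Li and Pan, 2026; Liu, 2026]. A faster method must therefore use the inner problem itself.

**Contributions.**

***(i)*** We introduce T-DAT, which makes one attack call per example and sends one quantized gradient per worker in each round.

***(ii)*** We remove concavity and the smoothness of $\Psi$ from the hypotheses of (1). The optimization error improves to $T^{-2/3}$, and the sampling and quantization errors vanish with a linear speedup in $M$ (Theorem 1).

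***(iii)*** We prove lower bounds for randomized parallel methods. They match our dependence on $T$ and $\varepsilon$, and show that ordinary attacks cannot attain it (Theorem 2).

## 2 Related Work

**Convergence of robust training.** Sinha et al. [2018] and Wang et al. [2019] analyze AT under strong concavity. Jin et al. [2020] remove concavity by combining a maximization oracle with the analysis of Davis and Drusvyatskiy [2019]. Liu et al. [2025] apply log-mean-exp smoothing to the inner problem. Their iteration count for Goldstein stationarity also grows as the inverse fourth power of the accuracy.

The rate $\tilde O(T^{-2/3})$ is known for *concave* inner problems [Thekumparampil et al., 2019; Lin et al., 2020]. Smoothing in parameter space permits acceleration but costs a power of $d$ [Duchi et al., 2012]. We know of no earlier rate below $T^{-1/2}$, free of $d$, for nonconcave problems accessed through a maximization oracle.

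**Perturbation and acceleration.** Linearly perturbed optimization oracles are used in nonconvex online learning [Agarwal et al., 2019; Suggala and Netrapalli, 2020a] and for computing mixed equilibria [Suggala and Netrapalli, 2020b]. The Gaussian comparison in our Lemma 1 appears in the regret analysis of Hazan [Theorem 14.2]. We use it to obtain an inexact first-order model in the sense of Devolder et al. [2014]. Our inner loop is a standard accelerated stochastic method [Lan, 2012; Gasnikov and Nesterov, 2018].

**Lower bounds.** Our construction uses the random rotation and soft projection of Carmon et al. [2020]. Like those of Li and Pan [2026] and Liu [2026], it combines a maximum with smooth progress counters and a radial term. A penalty on negative coordinates and a noncancellation estimate for the radial term also appear in Liu [2026]. Their bounds do not cover tilted attacks, which can expose inactive pieces of a maximum. We prevent this with a lattice encoding.

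## 3 Problem Formulation

**Distributed AT.** Worker $i$ samples from its own distribution $\mathcal D^{(i)}$. With $\mathcal X=[-r,r]^n$, the problem is
$$\min_{\theta\in\mathbb R^d}\ \Psi(\theta):=\frac1M\sum_{i=1}^M\mathbb E_{x\sim\mathcal D^{(i)}}\max_{\delta\in\mathcal X}\phi(\theta,\delta;x).$$
Labels are part of $x$, and any clean training loss is absorbed into $\phi$. Unmarked norms are Euclidean.

**Stationarity.** If $\phi$ is $L$-smooth in $\theta$, then $\Psi$ is $L$-weakly convex: $\Psi+\frac L2\|\cdot\|^2$ is convex. Following Jin et al. [2020], we use the Moreau envelope
$$\hat\Psi(\theta)=\min_u\{\Psi(u)+L\|u-\theta\|^2\}.$$
The minimizer $p$ is unique, and $\nabla\hat\Psi(\theta)=2L(\theta-p)\in\partial\Psi(p)$ [Davis and Drusvyatskiy, 2019].

If $\nabla\Psi$ is $L_\Psi$-Lipschitz, this identity gives
$$\|\nabla\Psi(\theta)\|\le\Big(1+\frac{L_\Psi}{2L}\Big)\|\nabla\hat\Psi(\theta)\|.\tag{2}$$
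Thus our criterion controls the one in (1) whenever the latter applies.

## 4 Methodologies

**Algorithmic framework of T-DAT.** A round retains the three blocks of DAT. Appendix A gives the full algorithm.

> **Algorithm 1: One round of T-DAT**
>
> 1. *Workers.* For each of $B$ fresh examples $x$, draw $\xi\sim\mathcal N(0,s^2I_n)$ and approximately maximize $\phi(\theta,\delta;x)+\langle\xi,\delta\rangle$ over $\delta\in\mathcal X$. Average the parameter gradients, quantize and transmit.
> 2. *Server.* Average the messages and broadcast the result.
> 3. *Workers.* Take an accelerated step with a quadratic penalty around the current center. Every $K$ rounds, move the center and restart.

**Tilted attacks.** We call $\xi$ the *tilt*. In a gradient-based attack, it is a fixed vector added to each input gradient. Averaging over $\xi$ smooths the robust loss, although each attack problem remains nonconcave.

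**Restarted acceleration.** DAT takes layerwise normalized steps of length $O(T^{-1/2})$. On $\Psi(\theta)=\theta^2/2$ with $\theta_1=1$, such steps leave the gradient above $1/2$ for $\Omega(\sqrt T)$ rounds. Improving the first term of (1) therefore requires changing the update. Acceleration accumulates attack errors, which we control through $K$. Proposition 1 in Appendix B gives a slower guarantee, also without concavity, for the LAMB optimizer used in DAT.

**Gradient quantization.** We keep the quantizer $Q$ of DAT. It satisfies $\mathbb EQ(g)=g$ and $\mathbb E\|Q(g)-g\|^2\le\omega\|g\|^2$ [Alistarh et al., 2017, Lemma 3.1]. As in the analysis of (1), only worker messages are quantized.

## 5 Convergence Analysis of T-DAT

**Assumptions.** Samples, tilts and quantizers use fresh independent randomness. All maps are measurable, and $L,L_\phi,r,\Delta>0$.

**(B1)** $\Psi$ is finite and $\Psi(\theta_1)-\inf\Psi\le\Delta$. The function $\phi$ is continuous in $\delta$ and differentiable in $\theta$, with
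$$\|\nabla_\theta\phi(\theta,\delta;x)-\nabla_\theta\phi(\theta',\delta';x)\|\le L\|\theta-\theta'\|+L_\phi\|\delta-\delta'\|.$$

**(B2)** The attack oracle returns a point $\hat\delta\in\mathcal X$ whose tilted objective is within $\varepsilon$ of its maximum.

**(B3)** For each worker and each $\theta$, the vector $\nabla_\theta\phi(\theta,\hat\delta;x)$ has variance at most $\sigma^2$ and second moment at most $G^2$.

B2 is the oracle assumption of Jin et al. [2020], applied to the tilted objective. Tilting preserves concavity, so for concave problems a first-order stopping rule implies B2. For nonconcave problems, a local attack need not satisfy it. By B1, tilting increases the constants $\sigma$ and $G$ by at most $2L_\phi r\sqrt n$.

**Technical challenges.** An almost optimal perturbation may be far from every maximizer, so the distance estimate underlying (1) is unavailable. We instead control a quadratic model of the smoothed loss. For the lower bound, one instance must hide its gradients from tilts of every direction and magnitude.

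**Convergence rate.** Define
$$V=\frac{\sigma^2}{MB}+\frac{\omega G^2}{M},\qquad \bar\varepsilon=\varepsilon+\frac\Delta T,\qquad X=L_\phi r\sqrt{\frac{L\Delta}T}.$$

**Theorem 1.** *Under B1–B3, T-DAT with the parameters of Corollary 1 uses at most $T$ rounds and returns $\hat\theta$ satisfying*
$$\mathbb E\|\nabla\hat\Psi(\hat\theta)\|^2\le 88\,(n^2X^2L\bar\varepsilon)^{1/3}+112\,L\bar\varepsilon+16\sqrt{\frac{L\Delta V}{T}}.\tag{3}$$
*For fixed $L,L_\phi,r,n,\Delta,G$, this is*
$$O\Big(\frac1{T^{2/3}}+\frac{\sigma}{\sqrt{MBT}}+\sqrt{\frac{\omega}{MT}}+\Big(\frac\varepsilon T\Big)^{1/3}+\varepsilon\Big).\tag{4}$$

**Proof:** See Appendices B and C.1–C.3. ∎

The order in (4) never exceeds that in (1), because $(\varepsilon/T)^{1/3}\le\varepsilon+T^{-1/2}$ and $\sqrt{\omega/T}\le\omega+1/T$. At any fixed batch size and bit width, only the attack error remains as $T\to\infty$. The model dimension enters only through $\omega$.

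When $MB\gtrsim T^{1/3}$, $\omega\lesssim MT^{-1/3}$ and $\varepsilon\lesssim1/T$, the rate is $T^{-2/3}$.

**Optimality.** An *attack-based method* chooses up to $P$ pairs $(\theta,\xi)$ per round, using private randomness and all earlier replies. For each pair, it receives $\hat\delta$ and the value and gradient of $\phi$ at $(\theta,\hat\delta)$. Its queries, computation and output are otherwise unrestricted. This class contains DAT, T-DAT and methods that smooth in parameter space. It excludes methods that evaluate $\phi$ at perturbations of their own choosing.

**Theorem 2.** *Let $T$ exceed a threshold depending only on $L_\phi^2r^2/(L\Delta)$. Let $n\ge\log_2(2T)$, $\varepsilon\ge0$, and let $d$ exceed a fixed polynomial in $P$ and $T$. There is an absolute constant $c>0$ such that the following hold for every $T$-round attack-based method.*

*(a) Some instance satisfying B1–B3 forces*
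$$\mathbb E\|\nabla\hat\Psi(\hat\theta)\|^2\ge c\min\Big\{X,\ \Big(\frac{X^2L\bar\varepsilon}{\log T}\Big)^{1/3}\Big\}.$$

*(b) If the method always uses $\xi=0$, some instance with exact attacks forces $\mathbb E\|\nabla\hat\Psi(\hat\theta)\|^2\ge cX$.*

*The instances have one data point and $\sigma,G=O(\sqrt{L\Delta}+L_\phi r)$.*

**Proof:** See Appendix C.4. ∎

Suppose $L\bar\varepsilon\le X$ and the last term of (3) does not dominate. Then (3) and (a) differ by a factor $O((n^2\log T)^{1/3})$, which is $O(\log T)$ when $n=\Theta(\log T)$. Since $X=\Theta(T^{-1/2})$, part (b) gives a polynomial separation between tilted and ordinary attacks.

## 6 Conclusions

Random linear tilts can replace strong concavity in the analysis of distributed adversarial training. With restarted acceleration, they remove the sampling and quantization floors and reach a rate that ordinary attacks cannot attain. The results concern a global attack oracle, and we report no experiments. The optimal dependence on $n$ when $n\gg\log T$ remains open.

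# Supplementary Materials

## A T-DAT Algorithm Framework

> **Algorithm A1: T-DAT**
>
> **Input:** $\theta_1$, budget $T$, smoothing level $\nu$, restart period $K$, step size $\gamma$.
>
> Set $s=\nu\sqrt{\pi/2}/(rn)$ and $R=\lfloor T/K\rfloor+1$. Set $a_j=\gamma j$, $A_j=\gamma j(j+1)/2$ and $S_j=1+LA_j$.
>
> For $t=1,\dots,R-1$:
>
> 1. Set $w_0=z_0=\theta_t$.
> 2. For $j=1,\dots,K$:
>    - Set $y_j=(A_{j-1}w_{j-1}+a_jz_{j-1})/A_j$.
>    - Worker $i$ attacks $B$ examples at $y_j$ with independent tilts from $\mathcal N(0,s^2I_n)$. Let $g_j^{(i)}$ be the average of their parameter gradients.
>    - Aggregate $\hat g_j=\frac1M\sum_iQ(g_j^{(i)})$ and set $\tilde g_j=\hat g_j+2L(y_j-\theta_t)$.
>    - Set $z_j=(S_{j-1}z_{j-1}+La_jy_j-a_j\tilde g_j)/S_j$.
>    - Set $w_j=(A_{j-1}w_{j-1}+a_jz_j)/A_j$.
> 3. Set $\theta_{t+1}=z_K$.
>
> **Output:** a uniformly random $\hat\theta\in\{\theta_1,\dots,\theta_R\}$.

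## B Theoretical Results

### B.1 Oracle of maximization

Let $W=L_\phi rn$. In the following expectations, $x$ has law $\frac1M\sum_i\mathcal D^{(i)}$ and $\xi\sim\mathcal N(0,s^2I_n)$:
$$\tilde\Psi(\theta)=\mathbb E\max_{\delta\in\mathcal X}\{\phi(\theta,\delta;x)+\langle\xi,\delta\rangle\},\qquad g(\theta)=\mathbb E\nabla_\theta\phi(\theta,\hat\delta;x).$$
B3, independence and the properties of $Q$ give, conditionally on the past,
$$\mathbb E\hat g_j=g(y_j),\qquad \mathbb E\|\hat g_j-g(y_j)\|^2\le V.\tag{A1}$$

**Lemma 1.** *Under B1 and B2, let $\nu>0$ and $H=L+2W^2/\nu$. Then $0\le\tilde\Psi-\Psi\le\nu$, and there is a function $q$ such that, for all $\theta,u$,*
$$-\frac L2\|u-\theta\|^2\le\tilde\Psi(u)-q(\theta)-\langle g(\theta),u-\theta\rangle\le\frac H2\|u-\theta\|^2+2\varepsilon.\tag{A2}$$

### B.2 Formal statements of convergence rate guarantees

**Theorem 3.** *Let $\Psi$ be $L$-weakly convex with initial gap at most $\Delta$. Suppose that $0\le\tilde\Psi-\Psi\le\nu$ and that (A1) and (A2) hold. For any integer $K\ge1$, take*
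$$\gamma=\min\Big\{\frac1{4(H+2L)},\ \frac1K\sqrt{\frac{\Delta}{LVT}}\Big\}.$$
*Then*
$$\mathbb E\|\nabla\hat\Psi(\hat\theta)\|^2\le\frac{32(H+2L)\Delta}{KT}+16LK\bar\varepsilon+8L\nu+16\sqrt{\frac{L\Delta V}T}.\tag{A3}$$

**Corollary 1.** *Under B1–B3, let $Y=(n^2X^2L\bar\varepsilon)^{1/3}$. The choices $\nu=Y/L$, $K=\lceil Y/(L\bar\varepsilon)\rceil$ and $\gamma$ as above give (3).*

*Proof.* Since $Y^3=L^2W^2\Delta\bar\varepsilon/T$, we have $W^2\Delta/(\nu KT)\le Y$. By Lemma 1, the first three terms of (A3) are at most $64Y+96L\bar\varepsilon$, $16Y+16L\bar\varepsilon$ and $8Y$. ∎

*Remark 1.* Theorem 3 also covers the formal setting of Zhang et al. [2022], which assumes smoothness of $\Psi$ rather than of each $\phi(\cdot,\delta;x)$. Suppose $\nabla\Psi$ is $(L/2)$-Lipschitz and untilted attacks give $\|g-\nabla\Psi\|^2\le\varepsilon'$, as their Lemma 1 provides. Young's inequality yields (A2) with $\tilde\Psi=\Psi$, $H=L$, $\varepsilon=\varepsilon'/L$ and $q=\Psi-\varepsilon$. With $\nu=0$ and $K=1$, (2) and (A3) recover the familiar biased-SGD rate $O(L\Delta/T+\sqrt{L\Delta V/T}+\varepsilon')$.

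Tilting also applies to LAMB [You et al., 2020]. Let $m_t$ and $v_t$ be the bias-corrected moving averages of $\hat g_t$ and its coordinatewise square, with parameters $\beta_1$ and $\beta_2$. Put $u_t=m_t/(\sqrt{v_t}+\zeta)$. LAMB moves each layer $i\in\{1,\dots,h\}$ by $-\eta\tau_{t,i}u_{t,i}/\|u_{t,i}\|$, where $\tau_{t,i}\in[c_l,c_u]$ and $0/0=0$.

**Proposition 1.** *Assume B1–B3, $\varepsilon\le1$, $c_l,\zeta>0$, and $\|\hat g_t\|_\infty\le G_\infty$ almost surely. Run LAMB with tilted attacks, $\nu=T^{-1/3}+\sqrt\varepsilon$, $\beta_1=1-T^{-1/3}$ and $\eta=T^{-5/6}$. With all other parameters fixed, including $M$, $B$ and $b$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\hat\Psi(\theta_t)\|=O(T^{-1/6}+\varepsilon^{1/4}).$$

## C Proof Details

### C.1 Proof of Lemma 1

The choice of $s$ gives $\mathbb E\max_\delta\langle\xi,\delta\rangle=r\,\mathbb E\|\xi\|_1=\nu$, so $\tilde\Psi\le\Psi+\nu$. Evaluating the tilted objective at an untilted maximizer gives $\tilde\Psi\ge\Psi$.

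Fix $x,\theta,u$. The function $\psi(\delta)=\langle\nabla_\theta\phi(\theta,\delta;x),u-\theta\rangle$ is $\Lambda$-Lipschitz, with $\Lambda=L_\phi\|u-\theta\|$. Define
$$F(\xi)=\max_\delta\{\phi(\theta,\delta;x)+\langle\xi,\delta\rangle\},\qquad F_\psi(\xi)=\max_\delta\{\phi(\theta,\delta;x)+\psi(\delta)+\langle\xi,\delta\rangle\}.$$
Condition on $\xi$ and $\hat\delta$, and let $\hat q=\phi(\theta,\hat\delta;x)+\langle\xi,\hat\delta\rangle\ge F(\xi)-\varepsilon$. The function
$$D(v)=F(\xi+v)-\hat q-\langle v,\hat\delta\rangle$$
is convex and nonnegative.

Let $\delta'$ attain $F_\psi(\xi)$, and choose a unit vector $e$ with $\langle e,\delta'-\hat\delta\rangle=\|\delta'-\hat\delta\|$. Then $\psi(\delta')\le\psi(\hat\delta)+\Lambda\langle e,\delta'-\hat\delta\rangle$, so
$$0\le F_\psi(\xi)-\hat q-\psi(\hat\delta)\le D(\Lambda e).$$

Take an independent $Z\sim\mathcal N(0,\frac\pi2\Lambda^2I_n)$. For $\Lambda>0$, the event $\langle Z,e\rangle>0$ has probability $1/2$, and the mean of $Z$ given this event is $\Lambda e$. Jensen's inequality and $D\ge0$ yield
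$$D(\Lambda e)\le2\,\mathbb E_ZD(Z)\le2\big(\mathbb E_ZF(\xi+Z)-F(\xi)\big)+2\varepsilon.$$
This also holds when $\Lambda=0$.

The vector $\xi+Z$ has the law of $\kappa\xi$, where $\kappa=\sqrt{1+\pi\Lambda^2/(2s^2)}$. Since $F(\kappa\xi)-F(\xi)\le(\kappa-1)r\|\xi\|_1$,
$$\mathbb E[F(\xi+Z)-F(\xi)]\le(\kappa-1)\nu\le\frac{\pi\Lambda^2\nu}{4s^2}=\frac{W^2}{2\nu}\|u-\theta\|^2.$$

Finally, B1 shows that $\max_\delta\{\phi(u,\delta;x)+\langle\xi,\delta\rangle\}$ differs from $F_\psi(\xi)$ by at most $\frac L2\|u-\theta\|^2$. Taking expectations proves (A2) with $q(\theta)=\mathbb E\hat q$. ∎

### C.2 Descent between restarts

**Lemma 2.** *In the setting of Theorem 3, conditionally on $\theta_t$,*
$$\mathbb E\hat\Psi(\theta_{t+1})\le\hat\Psi(\theta_t)-\frac{A_K}{4S_K}\Big(\|\nabla\hat\Psi(\theta_t)\|^2-8L(\nu+\gamma KV+2K\varepsilon)\Big).$$

*Proof.* Let $p$ minimize $\Psi+L\|\cdot-\theta_t\|^2$, and put $\Phi=\tilde\Psi+L\|\cdot-\theta_t\|^2$. Then $\Phi(u)-\Phi(p)\ge-\nu$ for every $u$. By (A2), there is an affine function $l_j$ with slope $g(y_j)+2L(y_j-\theta_t)$ such that
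$$\frac L2\|u-y_j\|^2\le\Phi(u)-l_j(u)\le\frac{H+2L}2\|u-y_j\|^2+2\varepsilon.\tag{A4}$$

We have $w_j-y_j=(a_j/A_j)(z_j-z_{j-1})$ and $a_j^2/A_j\le2\gamma$. Use the upper bound in (A4) at $w_j$ and the lower bound at $w_{j-1}$:
$$A_j\Phi(w_j)\le A_{j-1}\Phi(w_{j-1})+a_jl_j(z_j)+\tfrac14\|z_j-z_{j-1}\|^2+2\varepsilon A_j.\tag{A5}$$

The point $z_j$ minimizes the quadratic
$$u\mapsto a_j\langle\tilde g_j,u\rangle+\tfrac{La_j}2\|u-y_j\|^2+\tfrac{S_{j-1}}2\|u-z_{j-1}\|^2,$$
whose Hessian is $S_jI$. Comparing its values at $z_j$ and $p$, and using $S_{j-1}\ge1$, gives
$$a_j\langle\tilde g_j,z_j-p\rangle\le\tfrac{La_j}2\|p-y_j\|^2+\tfrac{S_{j-1}}2\|p-z_{j-1}\|^2-\tfrac{S_j}2\|p-z_j\|^2-\tfrac12\|z_j-z_{j-1}\|^2.\tag{A6}$$

Let $e_j=\hat g_j-g(y_j)$, so that $l_j$ has slope $\tilde g_j-e_j$. The lower bound in (A4) at $p$ and Young's inequality give
$$\begin{aligned}a_jl_j(z_j)\le{}&a_j\Phi(p)-\tfrac{La_j}2\|p-y_j\|^2+a_j\langle\tilde g_j,z_j-p\rangle\\&+a_j\langle e_j,p-z_{j-1}\rangle+a_j^2\|e_j\|^2+\tfrac14\|z_j-z_{j-1}\|^2.\end{aligned}\tag{A7}$$

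Set $\mathcal E_j=A_j(\Phi(w_j)-\Phi(p))+\frac{S_j}2\|z_j-p\|^2$. Combining (A5)–(A7) with (A1) yields
$$\mathbb E\mathcal E_j\le\mathbb E\mathcal E_{j-1}+a_j^2V+2\varepsilon A_j.$$
Now $\sum_ja_j^2\le\gamma KA_K$, $\sum_jA_j\le KA_K$ and $\Phi(w_K)-\Phi(p)\ge-\nu$. Hence
$$S_K\,\mathbb E\|z_K-p\|^2\le\|\theta_t-p\|^2+2A_K(\nu+\gamma KV+2K\varepsilon).$$

Using $p$ as a candidate in the definition of $\hat\Psi(z_K)$ gives
$$\hat\Psi(z_K)\le\hat\Psi(\theta_t)+L\big(\|z_K-p\|^2-\|\theta_t-p\|^2\big).$$
The lemma follows from $S_K-1=LA_K$ and $\nabla\hat\Psi(\theta_t)=2L(\theta_t-p)$. ∎

### C.3 Proof of Theorem 3

For the analysis only, run one more period to define $\theta_{R+1}$. Sum Lemma 2 over $t=1,\dots,R$. Since $\hat\Psi(\theta_1)-\inf\hat\Psi\le\Delta$,
$$\mathbb E\|\nabla\hat\Psi(\hat\theta)\|^2\le\frac{4\Delta}{A_KR}+\frac{4L\Delta}R+8L(\nu+\gamma KV+2K\varepsilon).$$
Because $RK\ge T$ and $A_K\ge\gamma K^2/2$, the right side is at most
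$$\frac{8\Delta}{\gamma KT}+8L\gamma KV+16LK\bar\varepsilon+8L\nu.$$
Substituting $\gamma$ proves (A3). ∎

### C.4 Proof of Theorem 2

Notation introduced here is local to this subsection. Fix an integer $1\le k\le T$ and a number $\lambda>0$, both chosen in Step 6. Put $N=T+k$ and $m=\lceil\log_2(2T)\rceil\le n$. The initial point is $0$.

**Step 1: a maximum with large subgradients.** Let $\chi(t)$ equal $1$ for $t\le1$, $\cos^2(\pi(t-1)/2)$ on $[1,2]$, and $0$ for $t\ge2$. Its derivative is Lipschitz, and
$$(\chi')^2=\pi^2\chi(1-\chi),\qquad \chi(3/2)=1/2,\qquad \chi(7/4)>1/7.$$
For $y\in\mathbb R^N$, define
$$D_i(y)=\sum_{l<i}\chi(y_l),\qquad f_i(y)=k\Big[\big(2-D_i(y)/k\big)_+^2-\tfrac94-y_i\Big],$$
$$C(y)=\sum_l\Big[5\chi(y_l)+\int_{y_l}^\infty\chi(t+3)\,dt\Big],\qquad F=C+\max\{0,f_1,\dots,f_N\}.$$
Then $F\ge0$ and $F(0)=5N+7k/4\le12T$.

We have $\|\nabla D_i\|^2\le\pi^2D_i$, and the squared term in $f_i$ vanishes when $D_i\ge2k$. Differentiating therefore shows that $\nabla C$ and all $\nabla f_i$ have absolute Lipschitz constants. It also gives $\|\nabla C\|\le8\sqrt N$ and $\|\nabla f_i\|\le19k$. Put $\Gamma=8\sqrt N+19k$.

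**Lemma 3.** *Every $g\in\partial F(y)$ satisfies $\langle g,y\rangle\ge-2\sqrt N\|g\|$. If $\min_ly_l\le3/2$, then also $\|g\|^2\ge k/15$.*

*Proof.* Call $i$ active if $f_i=\max\{0,f_1,\dots,f_N\}$ at $y$. Write $g=\nabla C+\sum_i\alpha_i\nabla f_i$, with nonnegative weights supported on active indices. The weights sum to at most $1$, and to exactly $1$ if some $f_i>0$. Since $0\le\partial_lf_i\le4|\chi'(y_l)|$ for $l<i$,
$$-g_l\ge|\chi'(y_l)|+\chi(y_l+3)+k\alpha_l.\tag{A8}$$
An active index has $y_i\le7/4$. Thus $g_l=0$ whenever $y_l\ge2$, while $g_l\le0$ always. Hence $\langle g,y\rangle\ge-2\|g\|_1$, proving the first claim.

Let $i$ be the first index with $y_i\le3/2$. For $l<i$, we have $\chi'(y_l)^2\ge\frac{\pi^2}2\chi(y_l)$. If $D_i>k/16$, then (A8) gives $\|g\|^2\ge\pi^2k/32$, which suffices. Otherwise $f_i\ge k[(31/16)^2-15/4]>0$, so the weights sum to $1$.

If at least $k$ coordinates are at most $-2$, then (A8) gives $\|g\|^2\ge k$. Suppose there are fewer. An active index $j$ with $y_j>-2$ has $D_j<2k$, and each earlier active index contributes more than $1/7$ to $D_j$. So there are at most $14k$ such indices, and at most $15k$ active indices in total. Therefore $\|g\|^2\ge k^2\sum_l\alpha_l^2\ge k/15$. ∎

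**Step 2: encoding the maximum on a lattice.** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_l$. With $\rho=12\Gamma$, set
$$\Pi(\theta)=\chi(\|\theta\|/\rho)\theta,\qquad y(\theta)=U^\top\Pi(\theta),\qquad J(\theta)=\int_0^{\|\theta\|}\min\{(t-\rho/2)_+,\rho/2\}\,dt.$$
The map $\Pi$ is the identity on the ball of radius $\rho$, and $\|\Pi\|\le2\rho$. Its Jacobian has norm at most $5$ and is $O(1/\rho)$-Lipschitz. The gradient of $J$ is $2$-Lipschitz.

Choose distinct labels $\beta_1,\dots,\beta_N\in\{0,1\}^m$, and put
$$E=\sqrt{2k/\lambda}+3,\qquad \mathcal Z_i=\{z\in\beta_i+2\mathbb Z^m:\|z\|_\infty\le E-1\}.$$
Let $\kappa(v)=(1-4\|v\|^2)_+^2$, which is $C^1$ and $4$-Lipschitz. For $\delta\in[-E,E]^n$, let $\bar\delta$ denote its first $m$ coordinates. Define
$$\phi_0(\theta,\delta)=C(y(\theta))+J(\theta)+\sum_i\sum_{z\in\mathcal Z_i}\kappa(\bar\delta-z)\Big[f_i(y(\theta))-\lambda\big(\|z\|^2-\|\beta_i\|^2\big)\Big].\tag{A9}$$

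For $z\in\mathcal Z_i$, call $\{\delta:\|\bar\delta-z\|<1/2\}$ a *cell of type $i$*. Cells are disjoint and contain no vertex of the cube. Also, $z_l^2\ge\beta_{i,l}^2$ in each coordinate, and $\beta_i\in\mathcal Z_i$. Consequently
$$\Psi_0(\theta):=\max_\delta\phi_0(\theta,\delta)=F(y(\theta))+J(\theta).$$

By the chain rule and $\Gamma/\rho=1/12$, the function $\phi_0$ satisfies B1 with an absolute smoothness constant $L_0\ge1$, cross constant $400k$ and gap $12T$. Its parameter gradients have norm at most $11\Gamma$.

**Step 3: the attack oracle.** Let $\iota(\theta)$ be the largest $l$ with $|y_l(\theta)|>1/(4k)$, or $0$ if there is none. The oracle deletes all cells of type greater than $\iota(\theta)+1$. It returns the lexicographically first maximizer of the tilted objective on the remaining compact set.

**Lemma 4.** *This oracle is exact for $\xi=0$. For every $\xi$, its error is at most $(2\lambda m-1)_+$.*

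*Proof.* Let $\delta$ lie in a deleted cell with center $z$ and type $i>j:=\iota(\theta)+1$. If its bracket in (A9) is negative, a cube vertex maximizing $\langle\xi,\cdot\rangle$ is at least as good as $\delta$.

Otherwise $f_i\ge0$. Since $|y_i|,|y_j|\le1/(4k)$, we obtain $D_i\le k$, $D_j\le D_i-1$ and $f_i\le2k$. Hence
$$f_j-f_i\ge2(2-D_i/k)(D_i-D_j)-\tfrac12\ge1.$$
For $\xi=0$, a point with $\bar\delta=\beta_j$ is therefore at least as good as $\delta$.

For general $\xi$, nonnegativity of the bracket gives $\|z\|_\infty^2\le2k/\lambda+1$, so $\|z\|_\infty\le E-2$. With $v=\beta_j-\beta_i$, both $z+v$ and $z-v$ lie in $\mathcal Z_j$. Shifting $\bar\delta$ by $\pm v$ thus gives two retained points with the same value of $\kappa$.

The changes in the tilt cancel when we average over the two signs. The average tilted objective exceeds that at $\delta$ by
$$\kappa(\bar\delta-z)\Big[f_j-f_i-\lambda\big(\|v\|^2+\|\beta_i\|^2-\|\beta_j\|^2\big)\Big]\ge-(2\lambda m-1)_+.$$
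One of the two points is at least as good as their average. ∎

**Step 4: one new direction per round.** Suppose $\iota(\theta)\le t-1$. Then the reply is unchanged if we replace all columns $u_l$ with $l>t$ by zero. Indeed, $\iota(\theta)$ is unchanged, the retained pieces involve only $y_1,\dots,y_t$, and $C$ is locally constant in the other coordinates.

Draw $U$ uniformly. Consider an auxiliary run whose round $t$ is answered with the columns after $u_t$ set to zero. Treat the output as a query in round $T+1$.

A query $\theta$ in round $t$ of this run depends only on the method's randomness and $u_1,\dots,u_{t-1}$. Given these, each $u_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality,
$$\Pr\Big(|\langle u_l,\Pi(\theta)\rangle|>\frac1{4k}\Big)\le\frac{64k^2\rho^2}{d-N}.$$

Take $d\ge N+128N(PT+1)k^2\rho^2$. This threshold is bounded by a fixed polynomial in $P$ and $T$. With probability at least $1/2$, none of these events occurs. By induction, the true and auxiliary runs then coincide, and $|y_l(\hat\theta)|\le1/4$ for all $k$ indices $l>T$.

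**Step 5: the output is not stationary.** Work on this event. Let $p$ minimize $\Psi_0+L_0\|\cdot-\hat\theta\|^2$, and let $g=2L_0(\hat\theta-p)\in\partial\Psi_0(p)$. We claim that $\|g\|^2\ge k/20$.

This is immediate if $\|\hat\theta-p\|>\sqrt k/5$. It also holds if $\|p\|\ge\rho$, because then $\|g\|\ge\rho/2-5\Gamma=\Gamma$.

In the remaining case, $\|y(p)-y(\hat\theta)\|\le\sqrt k$, so one of the last $k$ coordinates of $y(p)$ is at most $5/4$. Moreover, $g=Ug'+ap$ with $g'\in\partial F(U^\top p)$ and $a\ge0$. If $a>0$, then $\|p\|>\rho/2\ge4\sqrt N$, and Lemma 3 gives $\langle Ug',p\rangle\ge-\frac12\|g'\|\|p\|$. For every $a\ge0$, it follows that
$$\|g\|^2\ge\tfrac34\|g'\|^2\ge k/20.$$

Averaging over $U$, some fixed $U$ makes the expected squared envelope gradient at least $k/40$.

**Step 6: scaling.** Define
$$\phi(\theta,\delta)=\frac{\Delta}{12T}\,\phi_0\Big(\sqrt{\frac{12LT}{L_0\Delta}}\;\theta,\ \frac Er\,\delta\Big),\qquad g_0=\sqrt{\frac{L\Delta}{12L_0T}}.$$
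This instance is $L$-smooth in $\theta$ and has gap at most $\Delta$. Parameter gradients and envelope gradients are multiplied by $g_0$. The cross constant is at most $L_\phi$ provided that
$$kE\le\Lambda:=\frac{L_\phi r}{400g_0}.$$
Under this condition, parameter gradients are bounded by $11\Gamma g_0=O(\sqrt{L\Delta}+L_\phi r)$. The lower bound is $g_0^2k/40$, and $g_0^2\Lambda=\Theta(X)$.

For (a), choose $2\lambda m=1+12T\varepsilon/\Delta$. By Lemma 4, the scaled oracle has error at most $\varepsilon$. Since $E\le2\sqrt{km\Delta/(T\bar\varepsilon)}+3$, we may take
$$k=\Big\lfloor\min\Big\{\frac\Lambda6,\ \Big(\frac{\Lambda^2T\bar\varepsilon}{16m\Delta}\Big)^{1/3}\Big\}\Big\rfloor.$$

For (b), take $k=\lfloor\Lambda/4\rfloor$ and $\lambda=2k$, so that $E=4$. By Lemma 4, all untilted replies are exact.

We have $\Lambda=\Theta\big(L_\phi r\sqrt{T/(L\Delta)}\big)$, $m=\Theta(\log T)$ and $T\bar\varepsilon\ge\Delta$. Thus both choices satisfy $1\le k\le T$ once $T$ exceeds a threshold depending only on $L_\phi^2r^2/(L\Delta)$. Substituting them into $g_0^2k/40$ proves (a) and (b). ∎

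### C.5 Proof of Proposition 1

We combine Lemma 1 with the momentum argument of Cutkosky and Mehta [2020].

Applied to an exact oracle, Lemma 1 bounds the linearization error of $\tilde\Psi$ in absolute value by $\frac H2\|u-\theta\|^2$. Hence $\tilde\Psi$ has an $H$-Lipschitz gradient. For the actual oracle, (A2) at $u=\theta$ gives $q\ge\tilde\Psi-2\varepsilon$. Its lower bound then gives $\langle g-\nabla\tilde\Psi,v\rangle\le2\varepsilon+H\|v\|^2$ for all $v$. Therefore $\|g-\nabla\tilde\Psi\|\le\sqrt{8H\varepsilon}$.

Put $\alpha=1-\beta_1$ and $e_t=m_t-\nabla\tilde\Psi(\theta_t)$. The vector $m_t$ is an average of past aggregates, with largest weight at most $\alpha+1/t$ and mean lag at most $1/\alpha$. Each step has length at most $\eta c_u\sqrt h$. Separating martingale noise, bias and lag gives
$$\mathbb E\|e_t\|\le\sqrt{V(\alpha+1/t)}+\sqrt{8H\varepsilon}+H\eta c_u\sqrt h/\alpha.$$

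The coordinates of $\sqrt{v_t}+\zeta$ lie in $[\zeta,G_\infty+\zeta]$. Thus $\langle m_{t,i},u_{t,i}\rangle/\|u_{t,i}\|\ge\frac{\zeta}{G_\infty+\zeta}\|m_{t,i}\|$, and smoothness yields
$$\tilde\Psi(\theta_{t+1})\le\tilde\Psi(\theta_t)-\frac{\eta c_l\zeta}{G_\infty+\zeta}\|m_t\|+\eta c_u\sqrt h\,\|e_t\|+\frac{Hhc_u^2\eta^2}2.$$
Summing over $t$ and using $\|\nabla\tilde\Psi(\theta_t)\|\le\|m_t\|+\|e_t\|$ gives
$$\frac1T\sum_t\mathbb E\|\nabla\tilde\Psi(\theta_t)\|=O\Big(\frac{\Delta+\nu}{\eta T}+\frac{H\eta}\alpha+\sqrt{V(\alpha+1/T)}+\sqrt{H\varepsilon}\Big).$$

It remains to pass to $\hat\Psi$. Let $p$ attain $\hat\Psi(\theta)$, and put $a=\|\theta-p\|$. Strong convexity of the proximal problem and $L$-weak convexity of $\tilde\Psi$ give
$$\tfrac{3L}2a^2\le\Psi(\theta)-\Psi(p)\le\nu+\|\nabla\tilde\Psi(\theta)\|a+\tfrac L2a^2.$$
Hence $\|\nabla\hat\Psi(\theta)\|=2La\le2\|\nabla\tilde\Psi(\theta)\|+2\sqrt{L\nu}$. Substituting the stated parameters and $H=O(1/\nu)$ completes the proof. ∎
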